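# Depth, Dimension and the Complexity of Norm-Constrained RePU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein distributionally robust nonparametric regression has recently been built on norm-constrained networks with rectified power unit (RePU) activations. That theory approximates with one hidden layer and measures complexity by counting parameters. We determine the metric entropy of these networks, up to logarithmic factors, for every order $m\ge2$, dimension $d$ and depth $L$, with no restriction on width. The exponent is a terminating continued fraction: each of the first $d$ hidden layers increases it, and no later layer does. This gives a strict depth hierarchy and the minimax regression rate at every depth, which the robust estimator attains for small radii. For Hölder functions, a second hidden layer improves the known norm–accuracy exponent when $d\ge4m^2+2$. When $m\ge4d$, no fixed depth improves it, although depth increases the entropy exponent.

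**Keywords:** depth separation, distributionally robust optimization, metric entropy, neural network approximation, nonparametric regression.

## 1. Introduction

Suppose that $n$ independent observations with law $\mathbb P$ follow the regression model
$$Y=f_0(X)+\varepsilon,\qquad X\in\mathcal X=[0,1]^d .$$
Liu, Jiao, Wang and Huang [1] estimate $f_0$ by minimizing the empirical version of the local worst-case risk
$$\mathcal R_{\mathbb P}(f;\delta)=\sup_{\mathbb Q:\,\mathsf W(\mathbb Q,\mathbb P)\le\delta}\mathbb E_{\mathbb Q}\,\ell(Y-f(X)),$$
where $\mathsf W$ is a Wasserstein distance of order at least one. They minimize over feedforward neural networks (FNNs) with activation $\sigma(t)=\max(t,0)^m$ and weight norm at most $K$. Their analysis of Wasserstein orders above one needs $m\ge2$, and $K$ multiplies the radius $\delta$ in their error bounds. It therefore matters what a given norm can buy.

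The covering bound in [1] grows with the number of parameters. The approximation theorem there uses one hidden layer, which creates a breakpoint at smoothness $(d+2m+1)/2$. A higher-order approximation theory for these networks is posed as an open problem.

We show that the effect of depth is governed by the numbers
$$s_{1,d}=\frac{d+2m+1}{2},\qquad s_{L,1}=m+1,\qquad s_{L,d}=\frac{d+2m+1}{2}-\frac{d-1}{2\,s_{L-1,d-1}}\quad(L,d\ge2).\tag{1}$$
The paper makes four contributions.

1. The unit ball of depth-$L$ networks has metric entropy $u^{-d/s_{L,d}}$, up to logarithmic factors, in both the $L^2$ and supremum norms.
2. Any two depths up to $d$ are polynomially separated in norm. Beyond depth $d$, the entropy exponent is constant.
3. For Hölder approximation, depth can lower the breakpoint by less than one derivative. It does lower it in high dimension, and it does not when $m\ge4d$.
4. The robust estimator satisfies a width-free error bound. Over the depth-$L$ ball, the minimax rate is $n^{-2s_{L,d}/(d+2s_{L,d})}$ up to logarithmic factors.

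### 1.1 Related works

For one hidden layer, Siegel and Xu [2] found the $L^2$ entropy exponent $2d/(d+2m+1)$, and Siegel [3] proved the matching uniform approximation rate. Yang and Zhou [4] obtained the shallow Hölder rate used in [1]. Mao, Siegel and Xu [5] proved the corresponding Sobolev embedding.

For deep norm-constrained networks, Jiao, Wang and Yang [6] gave upper and lower approximation bounds for ReLU, and Maiale, Trofimova and De Marinis [7] treated other activations. Their lower bounds come from Rademacher complexity, which yields the entropy exponent $2$ at every depth. Li and Yang [8] give Sobolev-norm bounds and ask whether deep networks can do better. Infinite-width deep spaces are developed in [9, 10], and norm separations for ReLU appear in [11, 12]. We know of no earlier sharp entropy exponent for $m,d,L\ge2$.

Several classical ideas enter the proofs. Grouping points so that few groups are crossed goes back to Chazelle and Welzl [13] and Matoušek [14], and was used for shallow networks in [3]. Packing points jointly by position and gradient follows Dudley [15]. Lower bounds from orthogonal ridge functions follow [2]. For Hölder classes we use the fourth-moment method of Fourier restriction [16], subspace-evasive sets [17] and paralinearization [18]. The main new step is an induction over approximate common zero sets of neurons, which lowers depth and dimension together.

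**Notation.** Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,m,L$ and on fixed exponents. We write $a\preceq b$ for $a\le Cb\log^C(e/u)$, where $u$ is the accuracy under discussion. Covering numbers are denoted by $\mathcal N$, the Euclidean norm by $|\cdot|$, and the supremum norm on $E$ by $\|\cdot\|_E$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $\mathcal X$ with Lebesgue measure. We write $[t]_\beta$ for $t$ truncated to $[-\beta,\beta]$, and $\operatorname{osc}_Tg=\max_Tg-\min_Tg$. The unit Hölder ball on $\mathbb R^d$, restricted to $\mathcal X$, is $\mathcal H^\alpha$.

Section 2 defines the networks, Section 3 states the main results, and Section 4 applies them to regression. Section 5 discusses what remains open. Proofs are in the appendices.

## 2. FNNs with norm constraints

Fix an integer $m\ge2$. Define
$$\mathcal G_0=\{w\cdot x+b:\|w\|_1+|b|\le1\},\qquad \mathcal G_{l+1}=\Big\{\sum_ia_i\sigma(g_i):g_i\in\mathcal G_l,\ \sum_i|a_i|\le1\Big\},$$
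where the sums are finite. Each $\mathcal G_l$ is absolutely convex, contains the constant $1$, and is bounded by $1$ on $\mathcal X$. By the chain rule, $\mathcal G_l$ is bounded in $W^{m,\infty}([-1,2]^d)$.

The constraint in [1] on a network with $L$ hidden layers is
$$m^L\|A_L\|_\infty\prod_{l=0}^{L-1}\max\{\|(A_l,b_l)\|_\infty,1\}^{m^{L-l}}\le K .$$
By homogeneity, the hidden layers can be rescaled to have norm at most one [1, Lemma A.3]. The union of these networks over all widths is therefore $m^{-L}K\mathcal G_L$. We absorb the constant $m^{-L}$ and work with $K\mathcal G_L$.

On $[-1,1]$, the functions $\sigma((t+j)/(m+2))$, $1\le j\le m+1$, span the polynomials of degree at most $m$. In particular, $\mathcal G_l\subset C\mathcal G_{l+1}$.

Put $p_{l,k}=k/s_{l,k}$ and $p_{0,k}=p_{l,0}=0$. Then (1) reads
$$p_{l,k}=\frac{2k}{k+2m+1-p_{l-1,k-1}}\qquad(l,k\ge1).$$
By induction, $0\le p_{l,k}<2$. The difference $p_{l+1,k}-p_{l,k}$ is positive if $l=0<k$ and zero if $k=0$. Otherwise it has the sign of $p_{l,k-1}-p_{l-1,k-1}$. Hence
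$$s_{1,d}>s_{2,d}>\dots>s_{d,d}=s_{d+1,d}=\dots>s_{1,d}-1 .\tag{2}$$
For $m=2$ and $d=3$, the sequence is $4,\ 26/7,\ 37/10,\ 37/10,\dots$. We abbreviate $s_L=s_{L,d}$.

## 3. Main results

### 3.1 Covering numbers

**Theorem 3.1.***Let $m\ge2$ and $d,L\ge1$. For $0<u<c$,*
$$\big(u\sqrt{\log(1/u)}\big)^{-d/s_L}\lesssim\log\mathcal N(u,\mathcal G_L,\|\cdot\|_2)\le\log\mathcal N(u,\mathcal G_L,\|\cdot\|_\infty)\lesssim u^{-d/s_L}\log^C(1/u).$$

The recursion has a geometric meaning. The new singularity of a neuron $\sigma(g)$ lies on $\{g=0\}$. Describing that surface costs as much as describing a network with one layer fewer on a set of one dimension fewer. After $d$ steps, only points remain.

**Corollary 3.2.**

*If $1\le L<L'\le d$ and $K\ge2$, then*
$$\sup_{f\in\mathcal G_{L'}}\ \inf_{g\in K\mathcal G_L}\|f-g\|_2\gtrsim K^{-s_{L'}/(s_L-s_{L'})}\log^{-C}K .$$

Thus no amount of width replaces any of the first $d$ layers at bounded norm.

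### 3.2 Approximation of Hölder functions

Let
$$\mathcal A_L(\alpha,K)=\sup_{f\in\mathcal H^\alpha}\ \inf_{g\in K\mathcal G_L}\|f-g\|_\infty .$$
The shallow construction gives $\mathcal A_L(\alpha,K)\lesssim K^{-\alpha/(s_1-\alpha)}$ for $\alpha<s_1$ [4, Theorem 2.1].

**Theorem 3.3.**

*Let $m\ge2$, $K\ge2$ and $\alpha>0$.*

*(i) If $\alpha<s_L$, then $\mathcal A_L(\alpha,K)\gtrsim K^{-\alpha/(s_L-\alpha)}\log^{-C}K$.*

*(ii) Suppose that $d\ge4m^2+2$ and $L\ge2$, and put*
$$\tau_*=s_1-\frac14+\frac{2m^2+1}{2(d+1)}<s_1 .$$
*For every $\tau>\max(\alpha,\tau_*)$ and $f\in\mathcal H^\alpha$, some $g\in K\mathcal G_L$ satisfies*
$$\|f-g\|_\infty\lesssim K^{-\alpha/(\tau-\alpha)}\qquad\text{and, if }\alpha>1,\qquad\|\nabla(f-g)\|_\infty\lesssim K^{-(\alpha-1)/(\tau-\alpha)} .$$

*(iii) Suppose that $d\ge2$ and $m\ge4d$. For every $L$ and every $\tau\in(\alpha,s_1)$,*
$$\mathcal A_L(\alpha,K)\gtrsim K^{-\alpha/(\tau-\alpha)}.$$

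By (i) and (2), depth gains less than one derivative. Part (ii) improves the norm requirement of [1, Theorem 3.4] in the high-dimensional regime emphasized there. Part (iii) shows that, for high orders, the shallow exponent is optimal at every depth. Since $s_L<s_1$ for $d,L\ge2$, a comparison of entropies cannot prove (iii).

## 4. Applications

Write $\mathcal R_{\mathbb P}(f)=\mathcal R_{\mathbb P}(f;0)$. We use the bias-free form of the risk condition in [1].

**Assumption 1.** The loss $\ell$ is Lipschitz, $|f_0|\le1$ and $\mathcal R_{\mathbb P}(f_0)<\infty$. Uniformly over measurable $f$ with $|f|\le1$,
$$\mathcal R_{\mathbb P}(f)-\mathcal R_{\mathbb P}(f_0)\asymp\|f-f_0\|^2_{L^2(\mathbb P_X)}.$$

Let $\mathcal F_n=\{[g]_1:g\in K\mathcal G_L\}$. Let $\hat f$ be a measurable minimizer of $\mathcal R_{\mathbb P_n}(\cdot\,;\delta)$ over $\mathcal F_n$, up to an error $1/n$.

**Theorem 4.1.**

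*Under Assumption 1, for $K\ge1$, $n\ge2$ and $\delta\ge0$,*
$$\mathbb E\,\mathcal R_{\mathbb P}(\hat f;\delta)-\mathcal R_{\mathbb P}(f_0)\lesssim\inf_{g\in K\mathcal G_L}\|g-f_0\|^2_{L^2(\mathbb P_X)}+K^{\frac{2d}{d+2s_L}}\,n^{-\frac{2s_L}{d+2s_L}}\log^C(Kn)+\delta K .$$
*The implicit constant also depends on those in Assumption 1.*

The left side dominates the expected excess local worst-case risk of [1]. Neither width nor size appears in the bound.

**Corollary 4.2.**

*Let $X$ be uniform and let $\varepsilon\sim N(0,1)$ be independent of $X$. The minimax squared $L^2$ risk over $f_0\in\mathcal G_L$ is $n^{-2s_L/(d+2s_L)}$ up to logarithmic factors. It is attained by $\hat f$ with absolute loss, $K=1$ and any $\delta\le n^{-2s_L/(d+2s_L)}$.*

## 5. Discussion

The entropy exponent of norm-constrained RePU networks is now determined for all $m\ge2$, $d$ and $L$. The logarithmic factors are not sharp. The constants depend on $L$, so saturation at depth $d$ is a statement about exponents at fixed depth.

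Two approximation questions remain. For $m<4d$, we have not determined the exact Hölder breakpoint, which lies in $[s_L,s_1]$. Also, the construction in Theorem 3.3(ii) controls the norm but not the number of parameters.

## Appendix A. Auxiliary lemmas

Call a finite set $X$ *$u$-shattered* by an absolutely convex class $\mathcal F$ if
$$\sup_{f\in\mathcal F}\sum_{x\in X}\xi_xf(x)\ge u\|\xi\|_1\qquad\text{for all }\xi\in\mathbb R^X.$$

**Lemma A.1.**

*Let $\mathcal F$ be absolutely convex, uniformly bounded and uniformly Lipschitz on $E\subset\mathcal X$. Let $v(u)$ be the largest size of a $u$-shattered subset of $E$. For $u\le1$, we have $v(u)\lesssim u^{-d}$ and $\log\mathcal N(u,\mathcal F,\|\cdot\|_E)\preceq1+v(cu)$.*

**Lemma A.2.**

*For $u\le1$, $\log\mathcal N(u,\mathcal G_l,\|\cdot\|_{C^1(\mathcal X)})\preceq u^{-2}$.*

Let $\mathcal B$ be the class of $C^1$ functions on $\mathcal X$ whose gradients are bounded by $B$ and $B$-Lipschitz. Fix $B$ so that $\mathcal B$ contains $\mathcal G_0,\dots,\mathcal G_L$. For $0\le j\le d$ and $G=(g_1,\dots,g_j)\in\mathcal B^j$, with $j\times d$ Jacobian $\nabla G$, put
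$$E(G,\epsilon,V)=\Big\{x\in\mathcal X:\max_i|g_i(x)|\le\epsilon,\ \det\big(\epsilon I_j+\nabla G(x)\nabla G(x)^\top\big)\ge V^{-2}\Big\}.$$
Here $V\ge1$. The set increases with $\epsilon$ and equals $\mathcal X$ when $j=0$.

Given $0<h\le1$, write $k=d-j$ and $M_x=h^2I_d+\nabla G(x)^\top\nabla G(x)$. Sylvester's identity gives
$$\det M_x=h^{2k}\det\big(h^2I_j+\nabla G(x)\nabla G(x)^\top\big).\tag{3}$$

**Lemma A.3.**

*Fix an integer $D\ge2$. There is a constant $C_0$ with the following property. If $X\subset E(G,h^2,V)$ has $n\ge C_0Vh^{-k}$ points, then there is a random $D$-element subset $T\subset X$ such that:*

*(a) $P(x\in T)\le2D/n$ for each $x\in X$;*

*(b) $|x-y|\lesssim h$ and $|M_x^{1/2}(x-y)|\lesssim h^2$ for all $x,y\in T$;*

*(c) $P(\operatorname{osc}_Tg\ge b,\ \|g\|_T\le Ab)\lesssim Ah^2/b$ for all $g\in\mathcal B$, $b>0$ and $A\ge1$.*

Let $\|\cdot\|_{(l)}$ be the Minkowski functional of the uniform closure of $\mathcal G_l$. Let $\psi$ be a Meyer wavelet. It is a real Schwartz function with orthonormal integer translates and spectrum in $\{2\le|\zeta|\le9\}$.

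**Lemma A.4.**

*Let $A\ge1$ and $\|U\|_{(l)}\le A$.*

*(a) For $F\in C^{m+1}$, $\ \|F(U)\|_{(l+1)}\lesssim\|F\|_{[-A,A]}+A^m\int_{-A}^A|F^{(m+1)}|$.*

*(b) $\|\psi(U)\phi\|_{(l+1)}\lesssim A^m(\|\phi\|_\infty+\|\phi\|_{(l)}/A)$. The same holds for $\sin$ or $\cos$ in place of $\psi$, with an extra factor $1+\|U\|_\infty$.*

*(c) For Schwartz $f$, $\ \|f\|_{(1)}\lesssim\|f\|_{H^{s_1}(\mathbb R^d)}$, where $H^s$ is the $L^2$ Sobolev space.*

For the last lemma, fix an integer $J\ge2$ and let $R$ be a large integer. Partition $\mathcal X$ into cubes $Q$ of side $r=R^{-J}$, with lowest corners $x_Q$. Write $a\lessapprox b$ if $a\le C_JR^Cb$, where $C$ does not depend on $J$. For $\zeta\in\mathbb R^{d-1}$, put
$$\Gamma_g(x,\zeta)=\big(g,\ \partial_1g-\zeta_1\partial_dg,\ \dots,\ \partial_{d-1}g-\zeta_{d-1}\partial_dg\big)(x).$$

**Lemma A.5.**

*There are $\zeta_Q\in[0,1]^{d-1}$ such that, whenever $\|g\|_{C^3}\lesssim1$, $0<t\le1$ and $\theta\ge r$,*
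$$\#\{Q:|\partial_dg(x_Q)|\ge t,\ |\Gamma_g(x_Q,\zeta_Q)|\le\theta\}\lessapprox t^{-4d}(\theta/r)^d .$$

## Appendix B. Proof of theorems

### B.1 Proof of Theorem 3.1: upper bound

We prove the following by induction on $l\le L$. For all $0\le k\le d$, $G\in\mathcal B^{d-k}$, $V\ge1$ and $0<u\le\epsilon\le1$,
$$\log\mathcal N\big(u,\mathcal G_l,\|\cdot\|_{E(G,\epsilon,V)}\big)\preceq V\epsilon^{2-p_{l,k}}u^{-2}.\tag{4}$$
The theorem is the case $k=d$, $V=1$, $\epsilon=u$. For $l=0$, (4) holds because $\mathcal G_0$ is bounded and finite-dimensional.

Let $l\ge1$. Put $q=p_{l-1,k-1}$, with $q=0$ if $k=0$. Define $h$ by $h^{k+2m+1-q}=\epsilon^2$. Then
$$\epsilon\le h^2,\qquad h^{-k}=\epsilon^{-p_{l,k}},\qquad W^2:=Vh^{2m+1-q}=V\epsilon^{2-p_{l,k}}\ge u^2 .$$
Suppose that $\mathcal G_l$ $u$-shatters a set $X\subset E(G,\epsilon,V)$ of size $n$. By Lemma A.1, it suffices to prove $n\preceq W^2/u^2$. This is immediate if $n<C_0Vh^{-k}$. Otherwise take $T$ from Lemma A.3, with $D=\binom{m^l+d}{d}+1$.

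*Step 1: reduction to Gaussian widths.* Order the points of $T$, and regard $f|_T$ as an element of the Hilbert space $\mathbb H$ of $\mathbb R^D$-valued functions of $T$, with $\|a\|_{\mathbb H}^2=\mathbb E|a|^2$. Its dimension is at most $Dn^D\lesssim u^{-C}$. Let $Z$ be the standard Gaussian process on $\mathbb H$, and put $w(\mathcal S)=\mathbb E\sup_{a\in\mathcal S}|Z(a)|$.

For sets $\mathcal S\ni0$ of bounded radius, the inequalities of Sudakov and Dudley [19, Chapter 5] give
$$\sup_{\tau>0}\tau\sqrt{\log\mathcal N(\tau,\mathcal S)}\lesssim w(\mathcal S)\preceq u+\sup_{\tau\ge\tau_0}\tau\sqrt{\log\mathcal N(\tau,\mathcal S)},\qquad\tau_0=\frac{u}{\sqrt{\dim\mathbb H}}.\tag{5}$$
All accuracies used below are thus $\gtrsim u^C$, so their logarithms are absorbed by $\preceq$.

Let $\Pi_i$ be the orthogonal projection of $\mathbb R^T$ onto the restrictions of polynomials of degree at most $m^i$. Put $R_i=I-\Pi_i$ and $w_i=w(R_i\mathcal G_i)$. Then $w_0=0$, and $R_l$ has rank at least one by the choice of $D$.

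We have $Z(R_lf)=\sum_x\xi_xf(x)$ with $\xi_x=Z(R_l1_x)$. Each $\xi_x$ has variance at most $2D/n$, and the variances sum to $\mathbb E\operatorname{rank}R_l\ge1$. Hence $\mathbb E\|\xi\|_1\gtrsim\sqrt n$, and shattering gives
$$u\sqrt n\lesssim w_l .$$
It remains to show that $w_{i+1}\preceq w_i+W$ for $i<l$.

*Step 2: the inherited part.* Taking an absolutely convex hull does not change $w$, so we consider $\sigma(g)$ with $g\in\mathcal G_i$. With products taken pointwise on $T$,
$$R_{i+1}\sigma(g)=R_{i+1}\big(a(g)\,R_ig\big)+\Phi(g),$$
where
$$a(g)=\int_0^1\sigma'(\Pi_ig+tR_ig)\,dt,\qquad\Phi(v)=R_{i+1}\sigma(\Pi_iv).$$
Since $m\ge2$, the factor $a(g)$ is bounded and is Lipschitz in $g$ for the supremum norm. The set $R_i\mathcal G_i$ has radius $\lesssim w_i$.

For $\tau\lesssim w_i$, cover $R_i\mathcal G_i$ at accuracy $c\tau$ using (5), and cover the factors $a(g)$ at accuracy $c\tau/w_i$ using Lemma A.2. Both covers have logarithmic size $\preceq(w_i/\tau)^2$. The first term therefore has Gaussian width $\preceq w_i+u$.

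*Step 3: localizing the new singularity.* If $\Pi_iv$ has constant sign on $T$, then $\sigma(\Pi_iv)$ agrees on $T$ with a polynomial of degree at most $m^{i+1}$, so $\Phi(v)=0$. Since $\Pi_i$ fixes constants, $\Phi(v)\ne0$ implies $\|v\|_T\lesssim\operatorname{osc}_Tv$.

By Lemma A.3(b), $\operatorname{osc}_Tg\lesssim h$. Let $b$ run through $h^2,2h^2,4h^2,\dots$, up to a constant multiple of $h$. Choose a partition of unity by $(C/b)$-Lipschitz functions $\chi_b$ supported in $[b/2,2b]$, except that the first is supported in $[0,2h^2]$. Put $\Phi_b(v)=\chi_b(\operatorname{osc}_Tv)\Phi(v)$.

The map $\Phi_b$ vanishes unless $\|v\|_T\le C_1b$. It is bounded by $Cb^m$ and is $Cb^{m-1}$-Lipschitz. It depends only on $[v]_{2C_1b}$. By Lemma A.3(c), $\Phi_b(g)\ne0$ with probability $\lesssim h^2/b$; for $b=h^2$ this is trivial. Consequently,
$$\|\Phi_b(g)\|_{\mathbb H}\lesssim\rho:=b^{m-1/2}h .\tag{6}$$

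Assume for now that $k\ge1$. By Lemma A.2, partition $\mathcal G_i$ into classes $\mathcal C$ within which gradients differ by at most $cb/h$. The logarithm of the number of classes is $\preceq(h/b)^2$.

Fix a class $\mathcal C$. Let $S$ be the union of the possible groups $T$ on which some member of $\mathcal C$ has oscillation at least $b/2$. If $b=h^2$, take $S=X$ instead. We claim that
$$1+|M_x^{-1/2}\nabla g(x)|^2\gtrsim b^2/h^4\qquad(x\in S,\ g\in\mathcal C).\tag{7}$$
This is trivial for $b=h^2$. Otherwise, let $T\ni x$ be one of the groups defining $S$. Every $g\in\mathcal C$ has oscillation at least $b/4$ on $T$. For some $y\in T$, Lemma A.3(b) then gives
$$b/8\le|g(y)-g(x)|\lesssim h^2|M_x^{-1/2}\nabla g(x)|+h^2,$$
which proves (7).

Adjoining $g$ to $G$ multiplies $\det M_x$ by the left side of (7) and lowers $k$ by one. By (3), with $V'=CVh/b\ge1$,
$$S\cap\{|g|\le\epsilon'\}\subset E\big((G,g),\epsilon',V'\big)\qquad(g\in\mathcal C,\ \epsilon'\ge h^2).\tag{8}$$

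*Step 4: descent in dimension.* Let $H(\beta,\eta)$ be the logarithm of the least number of parts of $\mathcal C$ on each of which $[g]_\beta$ has $\|\cdot\|_S$-diameter at most $\eta$. Let $\beta\ge h^2$ and $\eta\le\beta$.

Take a part for $(2\beta,\beta)$ and a member $g^*$ of it. At points of $S$ where $|g^*|>2\beta$, the value $[g]_\beta$ is the same throughout the part. On the rest of $S$, use (8) with $\epsilon'=\min(2\beta,1)$, and apply (4) at depth $i$ and dimension $k-1$. Since $p_{i,k-1}\le q$,
$$H(\beta,\eta)-H(2\beta,\beta)\preceq V'\beta^{2-q}\eta^{-2}.$$
Also $H(2\beta,\beta)=0$ for $\beta\ge2$. Summing over dyadic values of $\beta$ yields
$$H(2C_1b,\eta)\preceq V(h/b)\,b^{2-q}\eta^{-2}\qquad(\eta\le b).\tag{9}$$
If $k=0$, take $\mathcal C=\mathcal G_i$ and $S=X$. Then (4) at depth $i$ gives entropy $\preceq V\max(1,\epsilon/\eta)^2$ at accuracy $\eta$. As $\epsilon\le b\lesssim h$, (9) holds in this case too.

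Let $g,g'$ lie in the same part in (9). The vectors $\Phi_b(g)$ and $\Phi_b(g')$ can differ only when $T\subset S$. They differ with probability $\lesssim h^2/b$, and by at most $Cb^{m-1}\eta$. Their distance in $\mathbb H$ is therefore $\lesssim\rho\eta/b$. Together with (6), this gives, for every $\tau\ge\tau_0$,
$$\tau^2\log\mathcal N(\tau,\Phi_b(\mathcal G_i))\preceq\rho^2\big\{(h/b)^2+Vhb^{-1-q}\big\}=h^4b^{2m-3}+Vh^3b^{2m-2-q}.$$
Both powers of $b$ are positive, because $m\ge2$ and $q<2$. Since $b\lesssim h$, the right side is $\lesssim W^2$.

Apply (5) and sum over the $O(\log(e/u))$ values of $b$. With Step 2, we obtain $w_{i+1}\preceq w_i+W$, which proves (4). ∎

### B.2 Proof of Theorem 3.1: lower bound

For $1\le l\le k$ and all large $\lambda$, we construct real orthonormal Schwartz functions $e_1,\dots,e_N$ in $L^2(\mathbb R^k)$, with $N\asymp\lambda^k$ and spectra in $[-9\lambda,9\lambda]^k$, such that
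$$\int_{[0,1]^k}e_i^2\ge2^{-k},\qquad\sum_ie_i^2\lesssim N,\qquad\mathbb E\|\Xi\|_{(l)}\lesssim\lambda^{s_{l,k}}\sqrt{\log\lambda}.\tag{10}$$
Here $\Xi=N^{-1/2}\sum_i\gamma_ie_i$, with independent standard Gaussian $\gamma_i$.

Such a field has bounded pointwise variance, and $\|\nabla\Xi\|_\infty\lesssim\lambda^{1+k/2}\|\Xi\|_{L^2(\mathbb R^k)}$. Taking a maximum over a grid of polynomial size shows that $\mathbb E\|\Xi\|_\infty\lesssim\sqrt{\log\lambda}$.

For $l=1$, use the products $\prod_i\sqrt\lambda\,\psi(\lambda x_i-j_i)$ with integers $j_i\in[\lambda/3,2\lambda/3]$. The last condition in (10) follows from Lemma A.4(c).

To pass from $(l,k-1)$ to $(l+1,k)$, take the system $e'_i$ at frequency $\mu=\lambda^{1/s_{l,k-1}}\le\sqrt\lambda$. Write $x=(x',x_k)$ and define
$$e_{\omega,j,i}(x)=\sqrt\lambda\,\psi\big(\lambda(x_k+\omega\cdot x')-j\big)\,e'_i(x').$$
Here $j\in[\lambda/3,2\lambda/3]$ is an integer, and $\omega\in(10\mu/\lambda)\mathbb Z^{k-1}$ satisfies $\|\omega\|_1\le1/6$. There are $M\asymp\lambda(\lambda/\mu)^{k-1}$ pairs $(\omega,j)$.

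The spectrum of $e_{\omega,j,i}$ lies in
$$\{2\lambda\le|\xi_k|\le9\lambda,\ \|\xi'-\xi_k\omega\|_\infty\le9\mu\}.$$
These sets are disjoint for different $\omega$. For equal $\omega$, orthonormality follows by integrating first in $x_k$.

For $x'$ in the unit cube, the wavelet is centered in $[1/6,5/6]$. This gives the first condition in (10). The second follows from $\sum_j\psi(\cdot-j)^2\lesssim1$. Finally,
$$\Xi=\sqrt{\lambda/M}\sum_{\omega,j}\psi\big(\lambda(x_k+\omega\cdot x')-j\big)\,\Xi'_{\omega,j}(x'),$$
where the $\Xi'_{\omega,j}$ are copies of the previous field. Lemma A.4(b), with $A\asymp\lambda$, gives
$$\mathbb E\|\Xi\|_{(l+1)}\lesssim\sqrt{\lambda M}\,\lambda^m\sqrt{\log\lambda}\asymp\lambda^{(k+2m+1)/2}\mu^{-(k-1)/2}\sqrt{\log\lambda}=\lambda^{s_{l+1,k}}\sqrt{\log\lambda}.$$
This completes the construction.

Take $k=d$ and $l=\min(L,d)$. The Gram matrix of the $e_i$ in $L^2(\mathcal X)$ has eigenvalues in $[0,1]$ and trace at least $2^{-d}N$. So at least $2^{-d-1}N$ eigenvalues are at least $2^{-d-1}$. Project onto their eigenspaces, and bound a Gaussian probability by the maximal density times the volume. It follows that $\Xi$ lies in any given $L^2(\mathcal X)$ ball of a small fixed radius with probability at most $e^{-cN}$.

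On the other hand, $\|\Xi\|_{(L)}\le A:=C\lambda^{s_L}\sqrt{\log\lambda}$ with probability at least $1/2$. Hence $\log\mathcal N(c/A,\mathcal G_L,\|\cdot\|_2)\gtrsim\lambda^d$. Solving $u=c/A$ for $\lambda$ finishes the proof. ∎

### B.3 Proof of Corollary 3.2 and Theorem 3.3(i)

Suppose that a class has $L^2$ entropy at least $u^{-d/a}$ up to logarithms, with $a<s_L$, and lies within distance $u$ of $K\mathcal G_L$. For small $u$, comparing covers gives
$$u^{-d/a}\lesssim(K/u)^{d/s_L}\log^C(K/u).$$
Hence $u\gtrsim K^{-a/(s_L-a)}\log^{-C}K$. Apply this to $\mathcal G_{L'}$ with $a=s_{L'}$, and to $\mathcal H^\alpha$, whose $L^2$ entropy is classically of order $u^{-d/\alpha}$. ∎

### B.4 Proof of Theorem 3.3(ii)

We first show that, for every $\tau>\tau_*$ and $\lambda\ge1$,
$$|\partial^\beta f|\le C_\beta\lambda^{|\beta|}\ \text{ for all }\beta\quad\Longrightarrow\quad\|f\|_{(2)}\lesssim\lambda^\tau.\tag{11}$$
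Put $\mu=\lambda^{2/(d+1)}$, $\nu=\lambda/\mu$ and $M=\lambda^{s_1-\tau_*}$. Fix a small $\eta>0$.

A periodic partition of unity splits $f$ on $\mathcal X$ into boundedly many functions $\sum_jf_j(y-j)$, where $y=\mu x-y_0$. Each sum has $O(\mu^d)$ terms $j\in\mathbb Z^d$. Each $f_j$ is supported in $[-1/8,1/8]^d$ and satisfies $|\partial^\beta f_j|\lesssim\nu^{|\beta|}$. It suffices to treat one such sum.

Let $\chi\in C_c^\infty((-1/2,1/2)^d)$ equal one on $[-1/8,1/8]^d$. Let $\varphi$ be smooth and $1$-periodic, with $\varphi(t)=t^2$ on $[-1/8,1/8]$. For $a\in[0,1]^d$ and $b\in\mathbb Z^d$, put
$$U_{a,b}(y)=\nu\sum_{k=1}^da_k\varphi(y_k)+2\pi b\cdot y,\qquad c_j(a,b)=\int f_je^{-iU_{a,b}}\,dy .$$
Fourier inversion gives $f_j=\chi\int\sum_bc_j(a,b)e^{iU_{a,b}}\,da$. By Parseval's identity,
$$\sum_b|c_j(a,b)|^4=\iiint f_j(y)f_j(y+z)f_j(y+z')f_j(y+z+z')\,e^{-2i\nu\sum_ka_kz_kz'_k}\,dy\,dz\,dz' .$$
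Integrating in $a$ gives
$$\int\sum_b|c_j(a,b)|^4\,da\lesssim\Big(\iint_{[-1,1]^2}\min\{1,|\nu tt'|^{-1}\}\,dt\,dt'\Big)^d\lesssim\lambda^\eta\nu^{-d}.\tag{12}$$
Call $(j,a,b)$ good if $|b|\le\nu\lambda^\eta$ and $|c_j(a,b)|\le M\nu^{-d/2}$, and bad otherwise.

The good terms sum to $\int\sum_be^{iU_{a,b}}\phi_{a,b}\,da$, where $\phi_{a,b}=\sum_{j\text{ good}}c_j(a,b)\chi(y-j)$. Put $A=\lambda\mu^m=\mu^{s_1}$. Regarding everything as a function of $x$, Lemma A.4(a) and (c) give
$$\|U_{a,b}\|_{(1)}\lesssim A,\qquad\|U_{a,b}\|_\infty\lesssim\lambda^{1+\eta},\qquad\|\phi_{a,b}\|_\infty+\|\phi_{a,b}\|_{(1)}/A\lesssim M\nu^{-d/2}.$$
Apply Lemma A.4(b) to real and imaginary parts. The good terms have $\|\cdot\|_{(2)}$-norm
$$\lesssim\lambda^{C\eta}\nu^d\cdot M\nu^{-d/2}\cdot\lambda A^m=M\lambda^{2\tau_*-s_1+C\eta}=\lambda^{\tau_*+C\eta}.$$

For bad terms, either $|c_j|^2\le\nu^dM^{-2}|c_j|^4$, or $|b|>\nu\lambda^\eta$. In the latter case, integration by parts bounds $|c_j|$ by a constant times any power of $\nu/|b|$. By (12), for integers $0\le k\le s_1+1$,
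$$\int\sum_{b\text{ bad}}|c_j(a,b)|^2(\nu+|b|)^{2k}\,da\lesssim\lambda^{C\eta}\nu^{2k}M^{-2}.$$
The functions $\chi(y-j)$ have disjoint supports. The sum of the bad terms, as a function of $x$, therefore has $H^k$ norm $\lesssim\lambda^{k+C\eta}/M$. By interpolation and Lemma A.4(c), its $\|\cdot\|_{(1)}$-norm is $\lesssim\lambda^{\tau_*+C\eta}$. Taking $\eta$ small proves (11).

A function $f\in\mathcal H^\alpha$ has a Littlewood–Paley expansion $\sum_{j\ge0}F_j$ with $|\partial^\beta F_j|\lesssim2^{j(|\beta|-\alpha)}$. By (11), the sum over $2^j\le\lambda$ has $\|\cdot\|_{(L)}$-norm $\lesssim\lambda^{\tau-\alpha}$. Its error is $\lesssim\lambda^{-\alpha}$, and its gradient error is $\lesssim\lambda^{1-\alpha}$ if $\alpha>1$.

Take $\lambda=cK^{1/(\tau-\alpha)}$. The partial sum is then a uniform limit of networks in $K\mathcal G_L$. Their gradients are uniformly Lipschitz, so the gradients converge too. ∎

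### B.5 Proof of Theorem 3.3(iii)

Use the cubes and notation of Lemma A.5. Put $\lambda=r^{-2}=R^{2J}$ and $\xi_Q=(\zeta_Q,1)$. Implicit constants may now depend on $J$. Define the seminorm
$$\|f\|_*=\sum_Q\sup_\chi\Big|\int\chi(x)e^{i\lambda\xi_Q\cdot x}f(x)\,dx\Big|\le\|f\|_\infty .$$
The supremum is over $\chi\in C_c^\infty(Q)$ with $|\partial^\beta\chi|\le r^{-|\beta|}$ for $|\beta|\le4mJ$. We prove by induction on $l$ that
$$\|f\|_*\lessapprox\lambda^{-s_1}\qquad(f\in\mathcal G_l).\tag{13}$$

Call $f$ *slow* on $Q$ if $|\partial_d^jf|\lesssim(\lambda/R)^j$ there for $0\le j\le4mJ$. Integrating by parts $4mJ$ times shows that a slow function contributes $\lesssim r^d\lambda^{-2m}$ on $Q$. Such contributions sum to $O(\lambda^{-s_1})$. This proves (13) for $l=0$. For the induction step, it suffices to treat $\sigma(g)$ with $g\in\mathcal G_l$.

*Step 1: smoothing.* Put $\Lambda=\lambda^{3/4}\le\lambda/R$. Convolving $g$ with a smooth compactly supported kernel with vanishing moments gives $g_0$ such that
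$$\|g-g_0\|_\infty\lesssim\Lambda^{-m},\qquad|\partial^\beta g_0|\lesssim\Lambda^{(|\beta|-m)_+}.$$
On $Q$, let $P_Q$ be the Taylor polynomial of $\sigma'(g_0)$ of degree $m-2$. Its coefficients are bounded, and
$$\sigma(g)=\sigma(g_0)+P_Q\cdot(g-g_0)+O(\Lambda^{-2m}+r^{m-1}\Lambda^{-m}).$$
The error is $O(\lambda^{-s_1})$, since $m\ge4d$ and $d\ge2$. The product $\chi P_Q$ is a bounded multiple of an admissible cutoff, and $g_0$ is slow. Hence
$$\|\sigma(g)\|_*\lesssim\|\sigma(g_0)\|_*+\|g\|_*+\lambda^{-s_1}.$$

*Step 2: one cube.* If $g_0$ has no zero on $Q$, then $\sigma(g_0)$ is slow there. Otherwise put
$$t=r+|\nabla g_0(x_Q)|,\qquad b=Rt/\lambda,\qquad\theta=r+|\Gamma_{g_0}(x_Q,\zeta_Q)| .$$
Write $\sigma=F+\tilde F$, where $F=\sigma\cdot\chi_0(\cdot/b)$ and $\chi_0\in C_c^\infty(-1,1)$ equals one near zero. We have $|\tilde F^{(j)}|\lesssim b^{-j}$ on the range of $g_0$, and $|\partial_d^jg_0|\lesssim b(\lambda/R)^j$ on $Q$ for $j\ge1$. So $\tilde F(g_0)$ is slow.

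Since $|F|\lesssim b^m$, the cubes with $t\le\sqrt r$ contribute $\lessapprox\lambda^{-5m/4}\le\lambda^{-s_1}$ in total. On any other cube, some partial derivative of $g_0$ has modulus $\gtrsim t$ throughout. Thus
$$\int_Q|F(g_0)|\lesssim b^m\,r^{d-1}b/t\lessapprox t^m\lambda^{-s_1}.$$

Note that $|g_0(x_Q)|\lesssim r$. If $\theta/r$ exceeds a large constant, then for some $k<d$ the function $\vartheta=\partial_kg_0-\zeta_{Q,k}\partial_dg_0$ has modulus $\gtrsim\theta$ throughout $Q$. The vector field
$$\mathsf X=\partial_kg_0\,\partial_d-\partial_dg_0\,\partial_k$$
is divergence-free, annihilates $F(g_0)$, and multiplies $e^{i\lambda\xi_Q\cdot x}$ by $i\lambda\vartheta$.

Integration by parts replaces $\chi$ by $-\mathsf X(\chi/(i\lambda\vartheta))$, gaining a factor $O(1/(\lambda r\theta))=O(r/\theta)$. We may do this $d+1$ times, because $g_0$ has $m\ge d+2$ uniformly bounded derivatives. For every value of $\theta$, the contribution of $F(g_0)$ on $Q$ is therefore
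$$\lessapprox t^m\lambda^{-s_1}(r/\theta)^{d+1}.\tag{14}$$

*Step 3: summation.* Group the remaining cubes by the dyadic sizes of $t$ and $\theta$. If $\theta\le ct$, then $|\partial_dg_0(x_Q)|\gtrsim t$, and Lemma A.5 bounds the size of the group by $\lessapprox t^{-4d}(\theta/r)^d$. If $\theta>ct$, the trivial bound $r^{-d}$ is at least as good. Since $m\ge4d$, summing (14) proves (13).

*Step 4: the hard function.* Let $\chi_Q$ be a fixed bump rescaled to $Q$, and put
$$f=c\lambda^{-\alpha}\sum_Q\chi_Q(x)\cos(\lambda\xi_Q\cdot x).$$
For small $c$, this function lies in $\mathcal H^\alpha$. Testing against multiples of $\chi_Q$ gives $\|f\|_*\gtrsim\lambda^{-\alpha}$.

Choose $J$ so large that the loss $R^C=\lambda^{C/(2J)}$ in (13) is at most $\lambda^{s_1-\tau}$. Then every $g\in K\mathcal G_L$ satisfies
$$\|f-g\|_\infty\ge\|f\|_*-\|g\|_*\ge c'\lambda^{-\alpha}-C'K\lambda^{-\tau}.$$
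Choose $R$ so that $\lambda^{\tau-\alpha}$ is comparable to a sufficiently large multiple of $K$. ∎

### B.6 Proof of Theorem 4.1 and Corollary 4.2

The composed loss is $CK$-Lipschitz for $f\in\mathcal F_n$. Hence
$$0\le\mathcal R_{\mathbb Q}(f;\delta)-\mathcal R_{\mathbb Q}(f)\lesssim\delta K\qquad(\mathbb Q=\mathbb P,\mathbb P_n).\tag{15}$$
Put $D_f=\ell(y-f(x))-\ell(y-f_0(x))$, $p=d/s_L<2$ and $u=(K^p/n)^{1/(2+p)}$. We may assume $u\le1$. Let $\mathcal F'\subset\mathcal F_n$ be a minimal $u$-net in the supremum norm.

Since $|D_f|\lesssim|f-f_0|\le2$, Bernstein's inequality and a union bound give, for each fixed $c>0$,
$$\mathbb E\max_{f\in\mathcal F'}\big\{(\mathbb P-\mathbb P_n)D_f-c\|f-f_0\|^2_{L^2(\mathbb P_X)}\big\}\lesssim\frac{1+\log|\mathcal F'|}{n}.$$
Dudley's inequality gives
$$\mathbb E\sup_{f,f'\in\mathcal F_n,\ \|f-f'\|_\infty\le u}(\mathbb P-\mathbb P_n)(D_f-D_{f'})\lesssim n^{-1/2}\int_0^u\sqrt{\log\mathcal N(v,\mathcal F_n,\|\cdot\|_\infty)}\,dv .$$
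By Theorem 3.1, both right sides are $\lesssim u^2\log^C(Kn)$. With Assumption 1 and $c$ small,
$$\mathbb E\sup_{f\in\mathcal F_n}(\mathbb PD_f-2\mathbb P_nD_f)\lesssim u^2\log^C(Kn).$$
By (15), $\mathbb P_nD_{\hat f}\le\mathbb P_nD_f+C\delta K+1/n$ for each fixed $f\in\mathcal F_n$. Taking expectations, and using Assumption 1 and (15) again, proves the theorem.

With Gaussian noise, the absolute loss satisfies Assumption 1. This gives the upper bound in the corollary.

For the lower bound we use the Yang–Barron inequality [20, Theorem 1]. Suppose that $\log\mathcal N(v,\mathcal G_L,\|\cdot\|_2)\le nv^2$, and that $\mathcal G_L$ has a $v'$-separated subset of logarithmic size at least $4nv^2+2\log2$. Then the minimax risk is at least $v'^2/8$. By Theorem 3.1, both $v$ and $v'$ can be taken within logarithmic factors of $n^{-s_L/(d+2s_L)}$. ∎

## Appendix C. Proof of auxiliary lemmas

**Proof of Lemma A.1.** Shattered points are $cu$-separated, so $v(u)\lesssim u^{-d}$. A set that is fat-shattered at scale $u$ in the usual sense is $u$-shattered in ours: take half the difference of functions realizing opposite sign patterns.

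Alon et al. [21, Lemma 3.5] show that a $[0,1]$-valued class on $N$ points, with fat-shattering dimension $v$ at scale $u/4$, has supremum-norm entropy $O((1+v)\log^2(2N/u))$ at scale $u$. Apply this, after rescaling the values, on a $cu$-net of $E$. ∎

**Proof of Lemma A.2.** On any $n$ points, $\mathcal G_0$ and $\partial_i\mathcal G_0$ have Rademacher complexity $O(n^{-1/2})$. This property is preserved by sums, absolutely convex hulls and Lipschitz maps. By polarization, it is also preserved by products of bounded classes.

The class $\partial_i\mathcal G_{l+1}$ is the absolutely convex hull of the functions $\sigma'(g)\partial_ig$, and $\sigma'$ is Lipschitz on $[-1,1]$. So the property holds for every $\mathcal G_l$ and $\partial_i\mathcal G_l$. It implies $v(u)\lesssim u^{-2}$, and Lemma A.1 applies. ∎

**Proof of Lemma A.3.** For $g\in\mathcal B$, put $v_g=1\{g>0\}\nabla g$. Let $c_g(x,y)=|g(x)-g(y)|$ if exactly one of $g(x),g(y)$ is positive, and $c_g(x,y)=0$ otherwise. Checking the sign cases with Taylor's formula gives
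$$\langle v_g(x)-v_g(y),x-y\rangle\ge c_g(x,y)-B|x-y|^2.\tag{16}$$
For $x,y\in X$ and $z=x-y$, the bounds $|g_i(x)|,|g_i(y)|\le h^2$ give
$$|M_x^{1/2}z|\le h|z|+\sum_i|\nabla g_i(x)\cdot z|\le h|z|+d\big(2h^2+B|z|^2/2\big).\tag{17}$$

Fix a finitely supported probability $\nu$ on $\mathcal B$. To each $x\in X$ attach the ellipsoid
$$\big((d+1)B+2\big)x+\mathbb E_\nu v_g(x)+M_x^{1/2}\mathbb B^d,$$
where $\mathbb B^d$ is the Euclidean unit ball. These ellipsoids lie in a fixed ball. By (3), each has volume $\gtrsim h^k/V$. If $C_0$ is large, then among any $n/2$ of them some $D$ have a common point. Greedy removal therefore produces at least $n/(2D)$ disjoint groups of $D$ points whose ellipsoids meet.

For $x,y$ in one group, subtract the two representations of the common point and take the inner product with $z$. By (16) and (17),
$$2|z|^2+\mathbb E_\nu c_g(x,y)\le2h|z|+4dh^2\le|z|^2+(4d+1)h^2.\tag{18}$$

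Now consider a zero-sum game. The first player chooses a family of at least $n/(2D)$ disjoint $D$-subsets of $X$, each of diameter at most $\sqrt{4d+1}\,h$. The second player chooses $g\in\mathcal B$. The first player pays the average over the family of $\sum_{x,y\in T}c_g(x,y)$.

By (18), every $\nu$ has a reply costing at most $D^2(4d+1)h^2$. The first player has finitely many strategies. The minimax theorem thus gives a random family whose expected cost obeys the same bound for every $g$.

Draw this family, and then draw $T$ uniformly from it. Property (a) follows from disjointness, and (b) from the diameter bound and (17).

On the event in (c), the interval $[\min_Tg,\max_Tg)$ contains a multiple $\tau$ of $b$ with $|\tau|\le Ab$. Then $\sum_{x,y\in T}c_{g-\tau}(x,y)\ge b$. Markov's inequality and a union bound over these $O(A)$ levels prove (c). ∎

**Proof of Lemma A.4.** (a) By scaling, take $A=1$. Taylor's formula on $[-1,1]$ gives
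$$F(t)=P(t)+\frac1{m!}\int_{-1}^1F^{(m+1)}(b)\,\sigma(t-b)\,db .$$
The polynomial $P$ has degree at most $m$, and its supremum norm is bounded by a constant times the right side of (a). As noted in Section 2, it is a combination of shifted RePUs. Also $\sigma(U-b)=2^m\sigma((U-b)/2)$, and $\|(U-b)/2\|_{(l)}\le1$. The claim follows by convexity.

(b) Normalize so that $\|\phi\|_\infty\le1$ and $\|\phi\|_{(l)}\le A$. Choose a real Schwartz function $\varpi$ with $\int\varpi(t)e^{ity}\,dt=iy$ for $|y|\le9$. If $F$ has spectrum in $[-9,9]$, Fourier inversion gives
$$F'(U)\phi=\int\varpi(t)F(U+t\phi)\,dt .$$
Apply (a) to the integrand, using $\|U+t\phi\|_{(l)}\le(1+|t|)A$. For $\psi$, take $F$ to be its Schwartz antiderivative. For $\sin$ and $\cos$, first cut off $F$ smoothly outside the range of $U+t\phi$. The integral in (a) is then $O(1+\|U\|_\infty+|t|)$.

(c) This embedding is from [5]; we recall the argument. In polar coordinates,
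$$f(x)=c\int_{\mathbb S^{d-1}}F_\omega(\omega\cdot x)\,d\omega,\qquad F_\omega(t)=\operatorname{Re}\int_0^\infty\hat f(\rho\omega)\rho^{d-1}e^{i\rho t}\,d\rho .$$
By (a), $\|F_\omega(\omega\cdot x)\|_{(1)}\lesssim\|F_\omega\|_{H^{m+1}(\mathbb R)}$. By Plancherel's theorem, $\int\|F_\omega\|^2_{H^{m+1}}\,d\omega\lesssim\|f\|^2_{H^{s_1}}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Lemma A.5.** Choose a map $\pi:\{0,\dots,R-1\}^d\to\{0,\dots,R-1\}^{d-1}$ uniformly at random. A neighborhood of fixed width of a $(d-1)$-plane contains $O(R^{d-1})$ lattice points of $[0,R)^{2d-1}$. The number of points of the graph of $\pi$ in it is thus a sum of independent indicators with mean $O(1)$.

On a ball of radius $O(R)$, all such planes are approximated within distance one by $R^{O(1)}$ planes. Chernoff's inequality and a union bound give a map $\pi$ whose graph has at most $C\log R$ points within distance $1+\sqrt{2d}$ of any $(d-1)$-plane.

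Write $x_Q=\sum_{j=1}^JR^{-j}a_j$ in base $R$. Set $\zeta_Q=\sum_{j=1}^JR^{-j}\pi(a_j)$ and $z_Q=(x_Q,\zeta_Q)$. Call a prefix $(a_1,\dots,a_j)$ active if it belongs to a cube counted in the lemma.

At a counted point $z_Q$, the derivative of $\Gamma_g$ in the variables $(x_d,\zeta)$ is
$$\begin{pmatrix}\partial_dg&0\\ O(1)&-\partial_dg\,I_{d-1}\end{pmatrix},$$
whose inverse has norm $O(t^{-2})$. By Taylor's formula, all counted points sharing its prefix of length $j$ lie within $Ct^{-2}(\theta+R^{-2j})$ of the $(d-1)$-plane $z_Q+\ker\nabla\Gamma_g(z_Q)$.

If this distance is at most $R^{-j-1}$, magnify by $R^{j+1}$. The next digits $(a_{j+1},\pi(a_{j+1}))$ then lie within $1+\sqrt{2d}$ of one plane, so the prefix has at most $C\log R$ active extensions.

At the other levels $j\in\{0,\dots,J-1\}$, use the trivial bound $R^d$. Each such level satisfies
$$R^{j-1}\lesssim t^{-2}\qquad\text{or}\qquad R^{J-j-1}\lesssim t^{-2}\theta/r .$$
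Multiplying over the levels bounds the count by $CR^{3d}(C\log R)^Jt^{-4d}(\theta/r)^d$. ∎
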